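# On the Benefits of Slow Magnitudes for Weight-Normalized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization (WN) with Riemannian gradient descent is known to converge linearly on overparameterized matrix sensing. For an $m\times m$ target of fixed rank and condition number, the existing guarantee needs on the order of $m^7$ Gaussian measurements and $m^4$ burn-in iterations. We prove that the same algorithm, started from a scalar magnitude and run with a small magnitude stepsize, needs only $m\,\mathrm{polylog}(m)$ measurements and $\mathrm{polylog}(m)\log(1/\varepsilon)$ iterations. The initialization is random and of constant scale, and the measurements are only assumed to satisfy the restricted isometry property. For the original magnitude stepsize, we determine the order of the burn-in time and show that the isometry constant must decay like $1/m$.

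## 1 Introduction

Weight normalization (Salimans & Kingma, 2016) trains the direction and the magnitude of a parameter as separate variables. Each has its own stepsize, and the ratio of the two can affect whether training succeeds.

We study this effect in overparameterized matrix sensing. A positive semi-definite (PSD) matrix $A\in\mathbb R^{m\times m}$, of rank $r_A$ and condition number $\kappa$, is to be recovered from $n$ linear measurements with a model of rank $r\ge r_A$. When $r>r_A$, gradient descent (GD) on the factorization $YY^\top$ is only sublinear (Xiong et al., 2024). Wei et al. (2025) proved that WN with Riemannian gradient descent (RGD) converges linearly from a random initialization.

Their theorem requires a restricted isometry constant $\delta=O\big(\frac{(r-r_A)^6}{\kappa^2m^3r^4r_A}\big)$. The resulting Gaussian sample size is always at least of order $m^4$, although $A$ has only $m^2$ entries. Both the burn-in time and the inverse rate grow polynomially with $m$. We remove these polynomial dependences. Our contributions are the following.

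❖ **Nearly linear sample size and polylogarithmic time.** With a small, constant magnitude stepsize, RGD converges linearly under an isometry constant that depends on $m$ only through logarithms. For $r\ge2r_A$, it suffices to take $\tilde O(\kappa^4r^3m)$ Gaussian measurements. One change of stepsizes reduces the iteration count to $O(\kappa^2\log^2(m\kappa)+\kappa^2\log(1/\varepsilon))$.

❖ **A tight burn-in time for the original magnitude stepsize.** We also retain the magnitude stepsize $\mu=2$ and the general initialization of Wei et al. (2025), and improve their isometry constant, burn-in time and rate together. For $r\ge2r_A$, the burn-in time becomes $O(\kappa^2m/r)$. A matching lower bound holds for every target when $r\ll m$.

❖ **A separation between the two stepsizes.** With $\mu=2$, RGD can fail with high probability even when $\delta=O(r^{3/2}/m)$. A slow magnitude solves the same instances when $m$ is large.

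**Table 1.** Guarantees for direction–magnitude methods when $r\ge2r_A$, up to constants. Here $L=\log(em\kappa)$.

| Result | Admissible $\delta$ | Iterations to error $\varepsilon$ |
|---|---|---|
| Wei et al. (2025), $\mu=2$ | $\frac{r^2}{\kappa^2m^3r_A}$ | $\frac{\kappa^4m^4r_A^2}{r^4}+\frac{\kappa^4m^2r_A}{r^2}\log\frac1\varepsilon$ |
| Wei et al. (2026), surrogate loss | $0$ | $\frac{\kappa^2m^2r_A^2}{r^2}+\frac{\kappa^2mr_A}{r}\log\frac1\varepsilon$ |
| **Theorem 4.1**, $\mu=2$ | $\min\{\frac{r}{\kappa m\sqrt{r_A}},\frac1{\sqrt m}\}$ | $\frac{\kappa^2m}{r}+\kappa^2\log\frac{r_A}\varepsilon$ |
| **Theorem 3.2**, small $\mu$ | $\frac1{\kappa^2rL^2}$ | $\kappa^3r_AL^3\log\frac r\varepsilon$ |
| **Corollary 3.3**, one switch | $\frac1{\kappa^2rL^2}$ | $\kappa^2L^2+\kappa^2\log\frac1\varepsilon$ |

### 1.1 Related work

**Direction–magnitude methods.** The formulation, the algorithm and the idea of tracking principal angles are taken from Wei et al. (2025); see also Lion et al. (2025). The closest later work is Wei et al. (2026), whose theory concerns a fully observed matrix. They update the direction with a PCA surrogate loss, and our first phase behaves similarly. Their recursive variant is logarithmic in $m$ and linear in $\kappa$, but assumes a separated spectrum. Unequal stepsizes for direction and magnitude were used by Wu et al. (2020) and Chou et al. (2024) to control implicit bias in vector problems.

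**Overparameterized matrix sensing.** Stöger & Soltanolkotabi (2021) and Xu et al. (2023) analyze small random initialization. They need restricted isometry only at rank $O(r_A)$, and the latter obtain a better dependence of the iteration count on $\kappa$ by preconditioning. Their final accuracy is tied to the initialization scale. Chen et al. (2024) study large initialization for matrix factorization, and remark that restricted isometry seems insufficient to carry their analysis over to sensing. We show that it is sufficient for WN.

**Near-independence arguments.** Random-sign and virtual sequences show that iterates depend only weakly on parts of a Gaussian design (Chen et al., 2019; Lee & Stöger, 2022; Stöger & Zhu, 2024). Our reflection argument is inspired by them, but it uses a symmetry of the initialization and holds for a fixed operator. Freezing adaptive low-dimensional coefficients and covering them by a net also appears in the analysis of message passing (Li & Wei, 2022).

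**Notational conventions.** We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order. The set $\mathbb S^m$ consists of the symmetric $m\times m$ matrices, $\mathsf{St}(m,r)=\{X\in\mathbb R^{m\times r}:X^\top X=I\}$, and $\mathrm{sym}(M)=(M+M^\top)/2$.

## 2 Problem formulation

Let $\mathcal M:\mathbb S^m\to\mathbb R^n$ be linear, let $y=\mathcal M(A)$, and assume $1\le r_A\le r<m$. The WN objective of Wei et al. (2025) is
$$
f(X,\Theta)=\tfrac14\|\mathcal M(X\Theta X^\top)-y\|^2,\qquad X\in\mathsf{St}(m,r),\quad \Theta\in\mathbb S^r .
$$
Here $X$ is the direction and $\Theta$ is the magnitude.

### 2.1 Riemannian optimization for WN

The orthogonal projection onto the tangent space at $X$ is $\mathcal P_X(W)=W-X\,\mathrm{sym}(X^\top W)$.

**Algorithm 1** (RGD; Wei et al., 2025). Given $X_0$, $\Theta_0$ and stepsizes $\eta,\mu>0$, repeat
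$$
\begin{aligned}
G_t&=\mathcal P_{X_t}\big(\nabla_Xf(X_t,\Theta_t)\big),\\
X_{t+1}&=(X_t-\eta G_t)(I+\eta^2G_t^\top G_t)^{-1/2},\\
\Theta_{t+1}&=\Theta_t-\mu\nabla_\Theta f(X_{t+1},\Theta_t).
\end{aligned}
$$
The estimate at time $t$ is $Z_t=X_t\Theta_tX_t^\top$.

## 3 On the benefits of a slow magnitude

Write $A=U\Sigma U^\top$ with $U\in\mathsf{St}(m,r_A)$ and $\Sigma$ diagonal. We normalize so that $\sigma_1(\Sigma)=1$ and $\sigma_{r_A}(\Sigma)=1/\kappa$, and set
$$
\omega=\frac{r-r_A+1}{r},\qquad L=\log(em\kappa).
$$
Note that $\omega\ge1/2$ when $r\ge2r_A$.

**Definition 3.1** (Restricted isometry property; Recht et al., 2010). The map $\mathcal M$ is $(k,\delta)$-RIP if $\big|\|\mathcal M(E)\|^2-\|E\|_F^2\big|\le\delta\|E\|_F^2$ for every $E\in\mathbb S^m$ of rank at most $k$.

### 3.1 Main results

Throughout, $A$ and $\mathcal M$ are fixed first, and $X_0$ is then drawn uniformly from $\mathsf{St}(m,r)$. Fix any $\xi\in(0,1)$. The positive constants $c,C,c_i,C_i$ depend only on $\xi$. "With high probability" means with probability at least
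$$
1-2\xi^{\,r-r_A+1}-e^{-m/2}-m^{-10}.
$$

**Theorem 3.2.** *There is a constant $c_1$ for which the following holds. Let $\Theta_0=\theta_0I$ with $\theta_0\in[\frac12,2]$, and choose*
$$
\eta=\frac{c_1}{\kappa L},\qquad \frac{2\eta^3}{r}\le\mu\le\frac{2\eta^3}{r_A}.
$$
*Suppose that $\mathcal M$ is $(r+r_A+1,\delta)$-RIP with $\delta\le\omega\eta^2/r$. Then, with high probability, Algorithm 1 satisfies*
$$
\|Z_t-A\|_F\le9\sqrt r\,e^{-\mu t/8}\qquad\text{for all }t\ge0 .
$$

The magnitude has to be slow only until the direction is aligned.

**Corollary 3.3.** *In the setting of Theorem 3.2, switch to $\eta=1/200$ and $\mu=2$ after $T=\lceil C_1\kappa^2L^2/c_1\rceil$ iterations, for a suitable constant $C_1$. With high probability, for every $\varepsilon\in(0,1)$,*
$$
\|Z_t-A\|_F\le\varepsilon\qquad\text{for all }t\ge C\kappa^2\big(L^2+\log(1/\varepsilon)\big).
$$

**Statistical benefits.** By Fact A.1, Gaussian measurements satisfy the hypothesis once $n\ge C\kappa^4r^3mL^4/\omega^2$. The target has at least $m$ degrees of freedom, so the dependence on $m$ is optimal up to logarithms. The bound of Wei et al. (2025) is $\kappa^4m^7r^9r_A^2/(r-r_A)^{12}$.

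**Optimization benefits.** The iteration count is polylogarithmic in $m$. Convergence is exact, and neither the initialization nor the stepsizes depend on $\varepsilon$. The choice $\mu=2\eta^3/r$ does not require knowing $r_A$. The theorem covers the initializations $\Theta_0=I$ and $\Theta_0=I/2$ used in the experiments of Wei et al. (2025).

### 3.2 A symmetry proof sketch

Let $\Phi_t=U^\top X_t$. While $\Theta_t$ stays near $\theta_0I$, the direction approximately follows Oja's subspace iteration (Oja, 1989). The least singular value of $\Phi_t$ should therefore grow geometrically from its initial size of about $m^{-1/2}$. The difficulty is that the measurement error depends on the iterate and can be much larger than $m^{-1/2}$.

We show that this error is small along every $b\in\mathbb R^r$ for which $\Phi_tb$ is small. If the low-dimensional coefficients of the iteration are frozen, the error becomes a Lipschitz function of $X_0$. It then concentrates around its mean at scale $m^{-1/2}$, uniformly over the coefficients.

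If $\Phi_tb$ is small, the coefficients are nearly invariant under the reflection $I-2bb^\top$. This reflection preserves the law of $X_0$ and reverses the component of the error along $b$. That component must therefore be small. Once the direction is aligned, a Lyapunov function follows $Z_t$ from $\theta_0X_tX_t^\top$ to $A$.

## 4 A closer look at the saddle phase

We now return to $\mu=2$ and a general $\Theta_0$. Up to constants, the RIP hypothesis below is implied by that of Wei et al. (2025, Theorem 3.2).

**Theorem 4.1.** *There are constants $c_2,c_3$ for which the following holds. Let $\Theta_0\in\mathbb S^r$ with $\|\Theta_0\|\le2$, and let $\mu=2$ and $\eta=c_2\omega$. Suppose that $\mathcal M$ is $(r+r_A+1,\delta)$-RIP with*
$$
\delta\le c_3\min\Big\{\frac{\omega^2r}{\kappa m\|A\|_F},\frac1{\sqrt m}\Big\}.
$$
*Then there is $t_0\le C\kappa^2m/(\omega^3r)$ such that, with high probability,*
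$$
\|Z_t-A\|_F\le3\|A\|_F\exp\Big(-\frac{c\,\omega\,(t-t_0)}{\kappa^2}\Big)\qquad\text{for all }t\ge t_0.
$$

The remaining powers of $m$ cannot be removed. We first consider the burn-in time.

**Proposition 4.2.** *Let $\mathcal M$ be an isometry and $2r_A\le r\le cm$. Let $\|\Theta_0\|\le2$, $\mu=2$ and $\eta\le c$. For every target $A$, with high probability,*
$$
\|Z_t-A\|\ge\frac1{2\kappa}\qquad\text{for all }1\le t\le\frac{c\,\kappa^2m}{\eta r}.
$$

The next result concerns the isometry constant. In its proof, a small measurement bias makes the magnitude negative after one step. The direction then moves away from the target.

**Proposition 4.3.** *Let $A=UU^\top$ and $r^2\le cm$. There is an $(r+r_A+1,\delta)$-RIP map with $\delta\le Cr^{3/2}/(m\sqrt{r_A})$ and the following property. If $\|\Theta_0\|\le2$, $\mu=2$ and $\eta\le1/100$, then with high probability $\|Z_t-A\|_F\ge\|A\|_F$ for all $t\ge1$.*

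For these targets and $r\ge2r_A$, the RIP condition of Theorem 4.1 is thus optimal up to a factor $O(\sqrt r)$. When $m$ is large relative to $r$, the same map satisfies the hypothesis of Theorem 3.2.

## 5 Conclusion

The magnitude stepsize governs how WN scales with the dimension. At fixed ranks and condition number, $\mu=2$ requires order $m$ iterations and, in the worst case, an isometry constant of order $1/m$. A slow magnitude makes both dependences polylogarithmic. We do not claim that the powers of $r$, $\kappa$ and $L$ in Theorem 3.2 are optimal. We also leave open whether $\mu=2$ succeeds with $o(m^2)$ Gaussian measurements, which Proposition 4.3 does not exclude.

## References

- E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- H. Chen, X. Chen, M. Elmasri, and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. *UAI*, 2024.
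- Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- H.-H. Chou, H. Rauhut, and R. Ward. Robust implicit regularization via weight normalization. *Inf. Inference*, 2024.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- K. Lee and D. Stöger. Randomly initialized alternating least squares: Fast convergence for matrix sensing. arXiv:2204.11516, 2022.
- G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.
- K. Lion, L. Zhang, B. Li, and N. He. PoLAR: Polar-decomposed low-rank adapter representation. 2025.
- E. Oja. Neural networks, principal components, and subspaces. *Int. J. Neural Syst.*, 1989.
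- B. Recht, M. Fazel, and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.
- T. Salimans and D. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- D. Stöger and Y. Zhu. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wei, L. Zhang, B. Li, and N. He. On the benefits of weight normalization for overparameterized matrix sensing. arXiv:2510.01175, 2025; *ICLR*, 2026.
- Y. Wei, L. Zhang, B. Li, and N. He. Direction–magnitude decomposition for low-rank matrix optimization: Faster convergence and saddle-to-saddle dynamics. arXiv:2606.31390, 2026.
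- X. Wu, E. Dobriban, T. Ren, S. Wu, Z. Li, S. Gunasekar, R. Ward, and Q. Liu. Implicit regularization and convergence for weight normalization. *NeurIPS*, 2020.
- N. Xiong, L. Ding, and S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.
- X. Xu, Y. Shen, Y. Chi, and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*, 2023.

## A More on backgrounds

**Fact A.1** (Candès & Plan, 2011; see Wei et al., 2025, Lemma A.2). Let $\mathcal M(E)_i=\langle M_i,E\rangle$, where the symmetric matrices $M_i$ have independent $\mathcal N(0,\frac1n)$ entries on the diagonal and $\mathcal N(0,\frac1{2n})$ entries above it. If $n\ge Cmk/\delta^2$, then $\mathcal M$ is $(k,\delta)$-RIP except with probability exponentially small in $m$.

**Fact A.2.** Let $W$ be a $k\times r$ standard Gaussian matrix with $k\le r$, and let $p=r-k+1$. Then
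$$
\mathbb P(\sigma_k(W)\le x)\le(e\sqrt r\,x/p)^p .
$$
For $k\ge2$ this follows from Halko et al. (2011, Proposition A.3). For $k=1$, bound the density by $(2\pi)^{-r/2}$ and the volume of the unit ball by $(2\pi e/r)^{r/2}$. Moreover, an $m\times r$ standard Gaussian matrix with $r\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$ (Davidson & Szarek, 2001, Theorem II.13).

**Fact A.3.** If $g:\mathsf{St}(m,r)\to\mathbb R$ is $1$-Lipschitz in Frobenius norm and $r<m$, then
$$
\mathbb P(|g(X_0)-\mathbb Eg(X_0)|\ge x)\le2e^{-cmx^2}.
$$
This is concentration on $SO(m)$ (Vershynin, 2018, Theorem 5.2.7), applied to a function of the first $r$ columns.

## B The updates of Algorithm 1

Let $\mathcal E=\mathcal M^*\mathcal M-\mathcal I$, $N(X,\Theta)=\mathcal E(A-X\Theta X^\top)$ and $\nu=\mu/2$. Define
$$
\begin{gathered}
P_t=X_tX_t^\top,\qquad S_t=\Phi_t\Phi_t^\top,\qquad J_t=(I+\eta^2G_t^\top G_t)^{-1/2},\\
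N_t=N(X_t,\Theta_t),\qquad N_t'=N(X_{t+1},\Theta_t),\qquad B_t=A+N_t,\qquad B_t'=A+N_t'.
\end{gathered}
$$
Let $\Lambda_t$ and $\Omega_t$ be the symmetric and skew-symmetric parts of $X_t^\top B_tX_t\Theta_t$. We have $\nabla_Xf(X_t,\Theta_t)=X_t\Theta_t^2-B_tX_t\Theta_t$, and $\mathcal P_{X_t}$ annihilates the first term. Hence
$$
-G_t=B_tX_t\Theta_t-X_t\Lambda_t=(I-P_t)B_tX_t\Theta_t+X_t\Omega_t. \tag{1}
$$
Similarly, $\nabla_\Theta f(X_{t+1},\Theta_t)=\frac12(\Theta_t-X_{t+1}^\top B_t'X_{t+1})$, so
$$
\Theta_{t+1}=(1-\nu)\Theta_t+\nu X_{t+1}^\top B_t'X_{t+1}. \tag{2}
$$
We use three squared errors:
$$
\ell_t=\|Z_t-A\|_F^2,\qquad \ell_t'=\|X_{t+1}\Theta_tX_{t+1}^\top-A\|_F^2,\qquad \ell_t^\star=\|P_tAP_t-A\|_F^2 .
$$
Since $E\mapsto P_{t+1}EP_{t+1}$ is an orthogonal projection, $\ell_{t+1}^\star\le\ell_t'$. When discussing a single step we drop the index $t$.

## C Proof strategies and supporting lemmas

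### C.1 Proof strategies

Both convergence proofs have two phases. Phase I raises the least eigenvalue of $S_t$ by means of Lemma C.3. Phase II contracts the error by means of Lemma C.4. For a slow magnitude, Phase I also needs the reflection argument, whose conclusion is Lemma C.5.

### C.2 Supporting lemmas

The first lemma describes the initialization.

**Lemma C.1.** *Let $\phi=\frac{\xi\omega}9\sqrt{r/m}$. There is a number $\bar\phi$ with $\sqrt{r/m}\le\bar\phi\le\min\{1,C\sqrt{r/m}\}$ such that the event*
$$
\mathcal F=\{\sigma_{r_A}(\Phi_0)\ge\phi,\ \|\Phi_0\|\le\bar\phi\}
$$
*has probability at least $1-2\xi^{r-r_A+1}-e^{-m/2}$.*

From now on $\mathcal M$ is $(r+r_A+1,\delta)$-RIP. Put $\bar\delta=4\delta$ and $\rho=3\bar\delta\sqrt r$.

**Lemma C.2.** *If $E\in\mathbb S^m$ has rank at most $2r$ and $V\in\mathbb R^{m\times r}$, then*
$$
\|\mathcal E(E)V\|_F\le\bar\delta\|E\|_F\|V\|,\qquad \|\mathcal E(E)\|\le\bar\delta\|E\|_F. \tag{3}
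$$
*In particular, $\|N(X,\Theta)\|\le\rho$ and $\|N(X,\Theta)X\|_F\le\rho$ whenever $\|X\|\le1$ and $\|\Theta\|\le2$. If $\rho\le1$, $\nu\le1$ and $\|\Theta_0\|\le2$, then for all $t$,*
$$
\|\Theta_t\|,\|B_t\|,\|B_t'\|\le2,\qquad\|\Lambda_t\|\le4,\qquad\|G_t\|\le8,\qquad\|J_t-I\|\le32\eta^2. \tag{4}
$$

Orthogonality and (3) also give
$$
\|P_{t+1}B_t'P_{t+1}-A\|_F^2=\ell_{t+1}^\star+\|X_{t+1}^\top N_t'X_{t+1}\|_F^2\le\ell^\star_{t+1}+\bar\delta^2\ell_t'. \tag{5}
$$

The next two lemmas concern one step. Both assume (4) and $\eta\le1/100$.

**Lemma C.3** (Alignment). *Suppose $S_t\succeq sI$ with $s>0$. For a unit vector $b$ in the row space of $\Phi$, put*
$$
z=\Phi b,\qquad \tilde b=(I+\eta\Omega)^{-1}b,\qquad w=\Sigma\Phi\Theta\tilde b,\qquad g=NX\Theta\tilde b .
$$
*Suppose that for all such $b$,*
$$
2\eta(1-s)z^\top w-3\eta^2(1-s)\|w\|^2-2\eta|z^\top U^\top(I-P)g|-2\eta^2s\|g\|^2\ge\Gamma\ge0. \tag{6}
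$$
*Then $S_{t+1}\succeq(s+\Gamma/2)I$.*

In applying this lemma we use $s\le\|z\|^2\le1$. Since $\Omega$ is skew-symmetric, we also have $\|\tilde b\|\le1$ and $\|\tilde b-b\|\le\eta\|\Omega b\|$.

**Lemma C.4** (Descent). *If $U^\top Z_tU\succeq\lambda I$ with $0<\lambda\le1$, then*
$$
\ell_t'\le(1+8\eta\bar\delta^2)\ell_t-\tfrac12\eta\lambda^2\ell_{t+1}^\star .
$$

In the setting of Theorem 3.2, define
$$
T=\lceil C_1\kappa L/\eta\rceil,\quad \tau=\eta T,\quad \beta_t=(1-\nu)^t,\quad\gamma_t=1-\beta_t,\quad H_t=\Theta_t-\theta_0\beta_tI .
$$
The constant $C_1\ge1$ is specified in Section D.7 and depends only on $\xi$. We choose $c_1$ last, sufficiently small. No constant $C$ in the proofs of Lemma C.5 and Theorem 3.2 depends on $c_1$. The hypotheses give
$$
1\le\tau\le2C_1\kappa L,\qquad \eta\tau\le2C_1c_1\le1,\qquad \rho\le\frac{12\omega\eta^2}{\sqrt r}\le\eta,\qquad \gamma_T\le\nu T\le\frac\eta{r_A}. \tag{7}
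$$
By (2), $H_0=0$ and $H_{t+1}=(1-\nu)H_t+\nu X_{t+1}^\top B_t'X_{t+1}$. Therefore
$$
\|H_t\|\le2\gamma_t,\qquad\|H_t\|_F\le2\gamma_t\sqrt{r_A}. \tag{8}
$$

**Lemma C.5** (Decoupling). *In the setting of Theorem 3.2, with probability at least $1-m^{-10}$, all $t\le T$ and all unit vectors $b\in\mathbb R^r$ satisfy*
$$
\|(I-bb^\top)\Theta_tb\|+\|\Omega_tb\|+\|U^\top(I-P_t)N_tX_tb\|\le C\eta\sqrt L\,(\|\Phi_tb\|+\phi).
$$

The last lemma is a deterministic form of Theorem 4.1.

**Lemma C.6.** *Let $0<\phi\le\bar\phi\le1$ be any numbers with $\sigma_{r_A}(\Phi_0)\ge\phi$ and $\|\Phi_0\|\le\bar\phi$. Suppose that $\|\Theta_0\|\le2$, $\mu=2$, $\eta\le\phi/(100\bar\phi)$, and*
$$
\delta\le c\min\Big\{\frac{\phi^2}{\kappa\|A\|_F},\frac{\bar\phi}{\sqrt r},\frac{\sqrt\eta}\kappa\Big\}
$$
*for a small absolute constant $c$. Then $\|\Phi_1\|\le2\bar\phi$, and $S_t\succeq\frac{\phi^2}4I$ for all $t$. For $t\ge t_0:=2+\lceil32\kappa^2/(\eta\phi^2)\rceil$,*
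$$
\|Z_t-A\|_F\le3\|A\|_F\exp\Big(-\frac{\eta(t-t_0)}{512\kappa^2}\Big).
$$

## D Proofs

### D.1 Proof of Lemma C.1

As in Wei et al. (2025), write $X_0=W(W^\top W)^{-1/2}$ with $W$ standard Gaussian. Then $\sigma_{r_A}(\Phi_0)\ge\sigma_{r_A}(U^\top W)/\|W\|$. By Fact A.2, this ratio is at least $\xi\omega\sqrt r/(3e\sqrt m)\ge\phi$, except with probability $\xi^{r-r_A+1}+e^{-m/2}$.

For unit vectors $a,b$, the function $a^\top U^\top X_0b$ is centered and $1$-Lipschitz. The norm $\|\Phi_0\|$ is at most twice its maximum over a pair of $\frac14$-nets, which involves at most $9^{2r}$ pairs. Fact A.3 and a union bound give $\|\Phi_0\|\le C\sqrt{r/m}$, except with probability $\xi^r$. Also $\|\Phi_0\|\le1$ always. ∎

### D.2 Proof of Lemma C.2

By polarization, $|\langle\mathcal E(E),E'\rangle|\le\delta\|E\|_F\|E'\|_F$ for symmetric matrices whose ranks sum to at most $r+r_A+1$. A symmetric matrix of rank at most $2r$ is a sum of four mutually orthogonal symmetric matrices of rank at most $\lceil r/2\rceil$. Their Frobenius norms sum to at most twice its own. Hence the same inequality holds with $\bar\delta$ when both ranks are at most $2r$.

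Take $E'=\mathrm{sym}(WV^\top)$ and maximize over $\|W\|_F=1$ to obtain the first bound in (3). A matrix $V$ with one nonzero column gives the second. The bounds on $N(X,\Theta)$ follow from $\|A-X\Theta X^\top\|_F\le3\sqrt r$.

If $\|\Theta_t\|\le2$, then $\|B_t\|,\|B_t'\|\le1+\rho\le2$, and (2) gives $\|\Theta_{t+1}\|\le2$. The rest of (4) follows from (1) and $1-(1+x)^{-1/2}\le x/2$. ∎

### D.3 Proof of Lemma C.3

By (1), the vector $x=(X-\eta G)\tilde b$ equals $Xb+\eta k$, where $k=(I-P)(Uw+g)$. Since $\|k\|\le4$, we have $\|x\|^2=1+\eta^2\|k\|^2\le2$. Moreover,
$$
\|U^\top x\|^2-s\|x\|^2\ge(\|z\|^2-s)+2\eta z^\top(I-S)w+2\eta z^\top U^\top(I-P)g-s\eta^2\|k\|^2 .
$$
Let $D=S-sI$, so that $0\preceq D\preceq(1-s)I$. As $b$ lies in the row space of $\Phi$, we have $z^\top S^{-1}z=1$. Therefore
$$
\|z\|^2-s=z^\top S^{-1}Dz\ge z^\top Dz.
$$
Next, $I-S=(1-s)I-D$, and
$$
2\eta z^\top Dw\le z^\top Dz+\eta^2(1-s)\|w\|^2,\qquad \|k\|^2\le2(1-s)\|w\|^2+2\|g\|^2 .
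$$
Combining these bounds with (6) gives $\|U^\top x\|^2\ge s\|x\|^2+\Gamma\ge(s+\Gamma/2)\|x\|^2$.

The map $b\mapsto x$ is linear and injective. The last inequality thus holds on an $r_A$-dimensional subspace of the range of $X_{t+1}$. The Courant–Fischer theorem completes the proof. ∎

### D.4 Proof of Lemma C.4

Let $\psi(W)=\mathrm{Tr}(W^\top AW\Theta)$ and $G^\infty=-\mathcal P_X(AX\Theta)$. Then $\ell_t-\ell_t'=2(\psi(X_{t+1})-\psi(X))$. By (3), $\|G-G^\infty\|_F^2\le4\bar\delta^2\ell_t$.

Write $X_{t+1}-X=-\eta G+R$, where $R=X_{t+1}(I-J^{-1})$. The nuclear norm of $R$ is at most $\eta^2\|G\|_F^2/2$, and $\|R\|_F\le\eta\|G\|_F$. Since $G$ is tangent,
$$
\begin{aligned}
\psi(X_{t+1})-\psi(X)&=2\langle AX\Theta,X_{t+1}-X\rangle+\psi(X_{t+1}-X)\\
&\ge2\eta\langle G^\infty,G\rangle-10\eta^2\|G\|_F^2 .
\end{aligned}
$$
Using $2\langle G^\infty,G\rangle=\|G^\infty\|_F^2+\|G\|_F^2-\|G-G^\infty\|_F^2$, we obtain
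$$
\ell_t'\le(1+8\eta\bar\delta^2)\ell_t-2\eta\|G^\infty\|_F^2-\eta\|G\|_F^2. \tag{9}
$$

The hypothesis reads $\Phi\Theta\Phi^\top\succeq\lambda I$, so $\sigma_{r_A}(\Phi\Theta)\ge\lambda$. Hence
$$
\|G^\infty\|_F\ge\|(I-P)U\Sigma\Phi\Theta\|_F\ge\lambda\|(I-P)A\|_F .
$$
Also $(I-P_{t+1})X=\eta(I-P_{t+1})G$, which gives $\|(I-P_{t+1})A\|_F\le\|(I-P)A\|_F+\eta\|G\|_F$. It follows that
$$
\ell^\star_{t+1}\le2\|(I-P_{t+1})A\|_F^2\le4\lambda^{-2}\|G^\infty\|_F^2+4\eta^2\|G\|_F^2 .
$$
Multiply by $\eta\lambda^2/2$ and compare with (9). ∎

### D.5 Proof of Lemma C.5

For a tuple of matrices, $|\cdot|$ denotes the sum of their Frobenius norms.

**Step 1: a recursion with frozen coefficients.** For $\|X\|\le1$ and symmetric $\Theta$ with $\|\Theta\|\le2$, let
$$
Y=Y(X,\Theta)=N(X,\Theta)X,\qquad h(X,\Theta)=(U^\top Y,\ X^\top Y,\ Y^\top Y).
$$
By Lemma C.2, $\|Y\|\le\rho$ and
$$
\begin{aligned}
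\|Y(X,\Theta)-Y(X',\Theta')\|_F&\le\rho\|X-X'\|_F+\bar\delta\big(4\|X-X'\|_F+\|\Theta-\Theta'\|_F\big)\\
&\le3\rho\,|(X,\Theta)-(X',\Theta')| .
\end{aligned}
$$
Hence $h$ is $C\rho$-Lipschitz.

Consider tuples $\pi=(K,R,D,\Theta)$ with $K,D\in\mathbb R^{r\times r}$, $R\in\mathbb R^{r_A\times r}$ and $\Theta\in\mathbb S^r$. Call $\pi$ *admissible* if
$$
\|K\|\le5,\qquad \|I+\eta K\|\le1+1/T,\qquad \|R\|,\|D\|,\|\Theta\|\le2 .
$$
Let $\Pi$ be the Frobenius projection onto the convex set $\{\|X\|\le1\}$. It is nonexpansive and commutes with right multiplication by orthogonal matrices. Define
$$
F_\pi(X)=\Pi\big(X+\eta XK+\eta UR+\eta Y(X,\Theta)D\big).
$$
By (7), $6\rho\tau\le1$. Thus, for admissible $\pi,\pi'$,
$$
\|F_\pi(X)-F_{\pi'}(X')\|_F\le(1+2/T)\|X-X'\|_F+\eta|\pi-\pi'| .
$$

For $t\le T$, let $\mathcal A_t$ be the set of parameters $p=(\pi_0,\dots,\pi_{t-1},\Theta)$ with admissible $\pi_j$ and symmetric $\Theta$ of norm at most $2$. Use the norm $\|p\|_\eta=\|\Theta\|_F+\eta\sum_j|\pi_j|$, and set
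$$
\Psi(X_0,p)=h\big(F_{\pi_{t-1}}\circ\dots\circ F_{\pi_0}(X_0),\,\Theta\big).
$$
Since $(1+2/T)^T\le e^2$,
$$
|\Psi(X_0,p)-\Psi(X_0',p')|\le C\rho\big(\|X_0-X_0'\|_F+\|p-p'\|_\eta\big). \tag{10}
$$

**Step 2: uniform concentration.** Let $\bar\Psi(p)=\mathbb E\Psi(X_0,p)$ and $\chi=r\sqrt{TL/m}$. The set $\mathcal A_t$ lies in a ball of radius $13\tau\sqrt r$ in a normed space of dimension at most $5r^2T$. It therefore contains an $m^{-1/2}$-net of size at most $e^{Cr^2TL}$. The values of $\Psi$ lie in a Euclidean space whose unit sphere has a $\frac12$-net of size at most $5^{3r^2}$.

Apply Fact A.3 and take a union bound over both nets and over $t\le T$. Then extend from the net to $\mathcal A_t$ by (10). With probability at least $1-m^{-10}$,
$$
|\Psi(X_0,p)-\bar\Psi(p)|\le C\rho\chi\qquad\text{for all }t\le T\text{ and }p\in\mathcal A_t. \tag{11}
$$
The rest of the proof is deterministic on this event. In particular, $p$ and $b$ may depend on $X_0$.

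**Step 3: reflection.** Fix a unit vector $b$ and let $O=I-2bb^\top$. We let $O$ act on two types of matrices.

- For *square-type* matrices, such as $K,D,\Theta,X^\top Y,Y^\top Y$, set $M^O=OMO$.
- For *row-type* matrices, such as $R,\Phi,U^\top Y$, set $R^O=RO$.

In both cases write $[M]=\|M^O-M\|_F$. The action extends to tuples componentwise, and the bracket extends by summation. Then
$$
[I]=0,\qquad [R]=2\|Rb\|,\qquad \|(I-bb^\top)Mb\|\le\tfrac12[M]. \tag{12}
$$
The action respects the products $MM'$, $RM$ and $R^\top R'$. Each of them therefore obeys a product rule; for example, $[RM]\le[R]\|M\|+\|R\|[M]$. We also have $[M^\top]=[M]$, and $[WR]\le\|W\|[R]$ for any $r_A\times r_A$ matrix $W$.

For $M\succeq0$ we have $[(I+M)^{-1/2}]\le\frac12[M]$. This follows by taking $g(x)=(1+x)^{-1/2}$ in the identity
$$
\|g(M)-g(M')\|_F^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda_j')\big)^2\langle v_i,v_j'\rangle^2,
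$$
where $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$ are orthonormal eigenpairs of $M$ and $M'$.

Admissibility is preserved by the action. Since $Y(XO,\Theta^O)=Y(X,\Theta)O$, we have $F_{\pi^O}(XO)=F_\pi(X)O$, and so $\Psi(X_0O,p^O)=\Psi(X_0,p)^O$. The uniform law on $\mathsf{St}(m,r)$ is invariant under right multiplication by each fixed $O$. Hence the deterministic function $\bar\Psi$ satisfies $\bar\Psi(p^O)=\bar\Psi(p)^O$ for all $p$ and $O$. By (10) and (11),
$$
[\Psi(X_0,p)]\le|\bar\Psi(p^O)-\bar\Psi(p)|+C\rho\chi\le C\rho\Big([\Theta]+\eta\sum_{j<t}[\pi_j]+\chi\Big). \tag{13}
$$

**Step 4: RGD is such a recursion.** By (1), $X_{j+1}=F_{\pi_j}(X_j)$ for
$$
\pi_j=(K_j,R_j,D_j,\Theta_j)=\big(\eta^{-1}(J_j-I)-\Lambda_jJ_j,\ \ \Sigma\Phi_j\Theta_jJ_j,\ \ \Theta_jJ_j,\ \ \Theta_j\big).
$$
The projection $\Pi$ is inactive because $\|X_{j+1}\|=1$.

By (8), $\Lambda_j$ differs from the PSD matrix $\theta_0\beta_jX_j^\top AX_j$ by at most $2\rho+4\gamma_j$ in norm. For $j\le T$, (7) therefore gives
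$$
\|I+\eta K_j\|\le\|I-\eta\Lambda_j\|\le1+6\eta^2\le1+1/T .
$$
The other admissibility conditions follow from (4).

**Step 5: closing the estimates.** Fix $t\le T$. Let $Q_j=\Sigma^{1/2}\Phi_j$, $q_j=\|Q_jb\|$ and $Y_j=N_jX_j$. Put
$$
\bar q=\max_{j\le t}q_j,\qquad\bar\theta=\max_{j\le t}[\Theta_j],\qquad\bar h=\max_{i,j\le t}[h(X_i,\Theta_j)],\qquad a=\bar q+\bar\theta+\bar h .
$$
At each time $j\le t$, with $M=X^\top BX=Q^\top Q+X^\top Y$, equation (1) gives $\Lambda=\mathrm{sym}(M\Theta)$ and
$$
G^\top G=\Theta\big(Q^\top\Sigma Q+2\,\mathrm{sym}(Q^\top\Sigma^{1/2}U^\top Y)+Y^\top Y\big)\Theta-2\,\mathrm{sym}(\Theta M\Lambda)+\Lambda^2 .
$$
All factors have bounded norm. The product rules yield
$$
[M],\ [\Lambda],\ [G^\top G]\le Ca,\qquad[J]\le C\eta^2a,\qquad[\pi_j]\le Ca .
$$
Now (13) and $\rho\tau\le12\eta$ give
$$
\bar h\le C\rho(\tau a+\chi)\le C(\eta a+\rho\chi). \tag{14}
$$
Since $[\Theta_0]=0$, the recursion (2) gives
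$$
\bar\theta\le\gamma_t(4\bar q+\bar h)\le4\eta a. \tag{15}
$$
The matrix $\Omega$ is the skew-symmetric part of $MH$. Here $\|H\|\le2\eta$ and $[H]=[\Theta]$, so
$$
\|\Omega_j\|\le4\eta,\qquad[\Omega_j]\le C\eta a. \tag{16}
$$

It remains to bound $\bar q$ in terms of $q_t$. Let $W=\Sigma^{1/2}(I-S)\Sigma^{1/2}\succeq0$. By (1),
$$
Q_{j+1}=\tilde Q+\tilde Q(J-I),\qquad \tilde Q=(I+\eta\theta_0\beta_jW)Q+\eta\tilde R,
$$
where
$$
\tilde R=Q\Omega+WQH+(\Sigma^{1/2}U^\top Y-QX^\top Y)\Theta .
$$
By (14)–(16) and $\rho\le\eta$, we have $[\tilde R]\le C(\eta a+\rho\chi)$. The product rules also give $[\tilde Q]\le Ca$, so $[\tilde Q(J-I)]\le C\eta^2a$. Since $W\succeq0$, we have $\|(I+\eta\theta_0\beta_jW)Qb\|\ge q_j$. Hence, by (12),
$$
q_{j+1}\ge q_j-C\eta(\eta a+\rho\chi).
$$
Summing up to time $t$ gives $\bar q\le q_t+C\tau(\eta a+\rho\chi)$. Adding (14) and (15) gives the same bound for $a$, with a larger $C$.

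For small $c_1$ we have $C\eta\tau\le\frac12$, so $a\le2q_t+C\tau\rho\chi$. By (7),
$$
\rho\chi\le12\omega\sqrt{r/m}\;\eta\sqrt{\eta\tau L}\le C\eta\sqrt L\,\phi .
$$
Together with $q_t\le\|\Phi_tb\|$ and $\eta\tau\le1$, this shows
$$
\eta a+\rho\chi\le C\eta\sqrt L\,(\|\Phi_tb\|+\phi).
$$
The first two terms in the lemma are now bounded by (12), (15) and (16), using $b^\top\Omega_tb=0$. For the third, the row-type matrix $U^\top(I-P_t)N_tX_t=U^\top Y_t-\Phi_tX_t^\top Y_t$ has bracket at most $\bar h+2\rho\|\Phi_tb\|$. Apply (12) and (14). ∎

### D.6 Proof of Lemma C.6

The hypothesis gives $\rho\le\bar\phi\le1$, so (4) holds.

**The first two steps.** We have $\Phi_{t+1}=(\Phi_t-\eta U^\top G_t)J_t$ with $0.99I\preceq J_t\preceq I$. By (1), $\|U^\top G_t\|\le6\|\Phi_t\|+2\rho$. Therefore $\|\Phi_1\|\le2\bar\phi$, and
$$
\sigma_{r_A}(\Phi_1)\ge0.99(\phi-8\eta\bar\phi)\ge0.9\phi,\qquad\sigma_{r_A}(\Phi_2)\ge0.99(0.9\phi-14\eta\bar\phi)\ge\phi/2 .
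$$
For $t\ge1$, (2) gives $\|\Theta_t\|_F\le\|A\|_F+\rho\le2\|A\|_F$. Hence $\ell_t,\ell_t'\le9\|A\|_F^2$. For $t\ge2$, (2) and (3) then give
$$
\|N_t\|\le\rho',\qquad\|\Theta_t-\Phi_t^\top\Sigma\Phi_t\|\le\rho',\qquad\text{where }\rho'=3\bar\delta\|A\|_F\le\frac{\phi^2}{400\kappa}. \tag{17}
$$

**Phase I.** Let $t\ge2$ and $S_t\succeq sI$ with $\phi^2/4\le s\le1/2$. The matrix $\Omega$ is the skew-symmetric part of $(X^\top BX-\Theta)\Theta$, so $\|\Omega\|\le4\rho'$.

In the notation of Lemma C.3, let $v=\Phi^\top\Sigma z$. Then
$$
\|\Theta\tilde b-v\|\le\rho'+8\eta\rho'\le2\rho',\qquad 1\ge\|v\|\ge b^\top v=z^\top\Sigma z\ge s/\kappa\ge100\rho' .
$$
It follows that
$$
z^\top w=v^\top\Theta\tilde b\ge0.98\|v\|^2,\qquad\|w\|\le1.02\|v\|,\qquad\|g\|\le1.02\rho'\|v\|\le0.011\|v\|^2 .
$$
The left side of (6) is thus at least $\eta\|v\|^2/2\ge\eta s^2/(2\kappa^2)$. By induction, $S_t\succeq s_tI$, where
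$$
s_2=\frac{\phi^2}4,\qquad s_{t+1}=\min\Big\{s_t+\frac{\eta s_t^2}{4\kappa^2},\frac12\Big\}.
$$
Until the value $\frac12$ is reached, $1/s_{t+1}\le1/s_t-\eta/(8\kappa^2)$. Hence $S_t\succeq\frac12I$ for all $t\ge t_0$.

**Phase II.** For $t\ge t_0$, (17) gives $U^\top Z_tU\succeq S_t\Sigma S_t-\rho'I\succeq\lambda I$ with $\lambda=1/(8\kappa)$. Lemma C.4 and $\ell^\star_{t+1}\le\ell_t'$ show that both $\ell_t'$ and $(1+\eta\lambda^2/2)\ell^\star_{t+1}$ are at most $(1+8\eta\bar\delta^2)\ell_t$. Since $Z_{t+1}=P_{t+1}B_t'P_{t+1}$, (5) yields
$$
\ell_{t+1}\le(1+8\eta\bar\delta^2)\Big(\frac1{1+\eta\lambda^2/2}+\bar\delta^2\Big)\ell_t\le\Big(1-\frac{\eta\lambda^2}4\Big)\ell_t .
$$
The last step uses $\delta\le c\sqrt\eta/\kappa$. Iterate from $\ell_{t_0}\le9\|A\|_F^2$ and take square roots. ∎

### D.7 Proofs of Theorem 3.2 and Corollary 3.3

We work on the intersection of $\mathcal F$ and the event of Lemma C.5.

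**Phase I ($t\le T$).** Let $s_*=1-1/(1600\kappa r_A)$, and suppose $S_t\succeq sI$ with $\phi^2\le s\le s_*$. Use the notation of Lemma C.3, and put $q=\|\Sigma^{1/2}z\|$. Then $\phi^2\le s\le\|z\|^2\le\kappa q^2$.

The right side of Lemma C.5 is at most $\zeta\|z\|$, where $\zeta=2C\eta\sqrt L$ satisfies $\zeta\kappa\le2Cc_1$. Consequently
$$
\Theta\tilde b=\theta b+d,\qquad\theta=b^\top\Theta b\in[\tfrac14,2],\qquad\|d\|\le\zeta\|z\| .
$$
The lower bound on $\theta$ comes from (7) and (8). Since $w=\theta\Sigma z+\Sigma\Phi d$, for small $c_1$ we have
$$
z^\top w\ge q^2/5,\qquad\|w\|\le3q,\qquad\|g\|\le2\rho .
$$

We next bound the two measurement terms in (6). By (7), $\rho\kappa(1-s_*)^{-1/2}\le480c_1^2$.

- If $s\le\frac12$, Lemma C.5 gives $\|U^\top(I-P)g\|\le2\zeta\|z\|+\rho\|d\|\le3\zeta\|z\|$. Hence $|z^\top U^\top(I-P)g|\le6\zeta\kappa(1-s)q^2$.
- If $s>\frac12$, then $q^2\ge1/(2\kappa)$. Hence $|z^\top U^\top(I-P)g|\le2\rho\sqrt{1-s}\le4\rho\kappa(1-s_*)^{-1/2}(1-s)q^2$.
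- In both cases, $s\|g\|^2\le4\rho^2\kappa(1-s_*)^{-1}(1-s)q^2$.

The left side of (6) is therefore at least
$$
\big(\tfrac25-Cc_1\big)\eta(1-s)q^2\ge\frac{\eta s(1-s)}{4\kappa}.
$$
By induction, $S_t\succeq s_tI$ for $t\le T$, where
$$
s_0=\phi^2,\qquad s_{t+1}=\min\Big\{s_t+\frac{\eta s_t(1-s_t)}{8\kappa},\,s_*\Big\}.
$$
While $s_t\le\frac12$, it grows by a factor of at least $1+\eta/(16\kappa)$ per step. Afterwards $1-s_t$ is multiplied by at most $1-\eta/(16\kappa)$ per step, until $s_*$ is reached. Since $\phi^2\ge\xi^2/(81m^2)$, a constant $C_1$ depending only on $\xi$ ensures
$$
S_T\succeq s_*I. \tag{18}
$$

**Phase II ($t\ge T$).** For $X\in\mathsf{St}(m,r)$, define
$$
\mathcal V_t(X)=\frac{\|XH_tX^\top-\gamma_tA\|_F^2}{\gamma_t}+2\theta_0\beta_t\,\mathrm{Tr}\big((I-XX^\top)A\big),\qquad V_t=\mathcal V_t(X_t).
$$
Both terms are nonnegative. Expanding the squares shows that $\mathcal V_t(X)-\|X\Theta_tX^\top-A\|_F^2$ does not depend on $X$.

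Since $Z_t-A=(X_tH_tX_t^\top-\gamma_tA)+\beta_t(\theta_0P_t-A)$, we have
$$
\ell_t\le(\sqrt{V_t}+3\sqrt r\,\beta_t)^2\le18r(V_t+\beta_t^2). \tag{19}
$$

We prove by induction that, for all $t\ge T$,
$$
V_t\le\frac{x_t}{100\kappa},\qquad\text{where }x_t=\beta_t+\frac1\kappa . \tag{20}
$$
At $t=T$, (7), (8) and (18) give
$$
V_T\le9\gamma_Tr_A+4r_A(1-s_*)\le9\eta+\frac1{400\kappa}\le\frac1{200\kappa}.
$$
This proves (20) at time $T$, because $\beta_T\ge\frac12$.

Assume (20) at time $t$. We have
$$
U^\top Z_tU=\theta_0\beta_tI+\gamma_t\Sigma-\theta_0\beta_t(I-S_t)+U^\top(X_tH_tX_t^\top-\gamma_tA)U .
$$
The first two terms together dominate $\frac{x_t}4I$, since $\beta_t+\gamma_t/\kappa\ge\max\{\beta_t,1/\kappa\}$. Because $\mathrm{Tr}((I-P_t)A)\ge\|I-S_t\|/\kappa$, the third term has norm at most $\kappa V_t/2\le x_t/200$. The fourth has norm at most $\sqrt{V_t}\le x_t/10$. Thus Lemma C.4 applies with $\lambda=1/(8\kappa)$, and gives
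$$
\mathcal V_t(X_{t+1})=V_t+\ell_t'-\ell_t\le V_t+8\eta\bar\delta^2\ell_t-\frac{\eta}{128\kappa^2}\ell^\star_{t+1},\qquad\ell_t'\le2\ell_t. \tag{21}
$$

For the magnitude step, $\gamma_{t+1}=(1-\nu)\gamma_t+\nu$ and
$$
X_{t+1}H_{t+1}X_{t+1}^\top-\gamma_{t+1}A=(1-\nu)(X_{t+1}H_tX_{t+1}^\top-\gamma_tA)+\nu(P_{t+1}B_t'P_{t+1}-A).
$$
The function $(M,\gamma)\mapsto\|M\|_F^2/\gamma$ is jointly convex for $\gamma>0$. With (5), this gives
$$
V_{t+1}\le(1-\nu)\mathcal V_t(X_{t+1})+\nu(\ell^\star_{t+1}+\bar\delta^2\ell_t').
$$
Substitute (21). The coefficient of $\ell^\star_{t+1}$ is nonpositive because $\nu\le\eta^3\le(1-\nu)\eta/(128\kappa^2)$. Using (19) and $\eta\bar\delta^2r\le16\eta^5/r\le16\eta^2\nu$, we obtain
$$
V_{t+1}\le(1-\nu)V_t+10\eta\bar\delta^2\ell_t\le(1-\nu)V_t+C\eta^2\nu(V_t+\beta_t^2). \tag{22}
$$
We have $V_t+\beta_t^2\le2$ and $x_{t+1}=(1-\nu)x_t+\nu/\kappa$. For small $c_1$, we also have $2C\eta^2\le1/(100\kappa^2)$. Hence (22) implies (20) at time $t+1$, which completes the induction.

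Inequality (22) further gives $V_{t+1}+\beta_{t+1}^2\le(1-\nu/2)(V_t+\beta_t^2)$. By (19) and $\nu T\le1$,
$$
\ell_t\le36r\,e^{-\nu(t-T)/2}\le81r\,e^{-\nu t/2}\qquad(t\ge T).
$$
For $t<T$, the last bound follows from $\ell_t\le9r$. Taking square roots proves Theorem 3.2.

For Corollary 3.3, apply Lemma C.6 from $(X_T,\Theta_T)$ with $\phi=\frac12$, $\bar\phi=1$ and $\eta=1/200$. Its hypotheses follow from (4), (18) and $\delta\le c_1^2/(\kappa^2r)$. The error is at most $\varepsilon$ after a further $O(\kappa^2\log(er_A/\varepsilon))$ iterations. ∎

### D.8 Proof of Theorem 4.1

On $\mathcal F$, apply Lemma C.6 with the numbers $\phi,\bar\phi$ of Lemma C.1. They satisfy
$$
\phi/\bar\phi\ge c\omega,\qquad\phi^2=\frac{\xi^2\omega^2r}{81m},\qquad\frac{\bar\phi}{\sqrt r}\ge\frac1{\sqrt m}.
$$
Also $\delta\le c_3\omega^2/\kappa$. Choosing $c_2$ small, and then $c_3$ small, verifies every hypothesis of that lemma. ∎

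### D.9 Proof of Proposition 4.2

We work on $\mathcal F$. Since $\delta=0$ and $\omega\ge\frac12$, Lemma C.6 gives $\|\Phi_1\|\le2\bar\phi$ and $S_t\succeq sI$ with $s=\phi^2/4$.

For $t\ge1$ we have $\Theta_t=\Phi_t^\top\Sigma\Phi_t$ and $\Omega_t=0$. Hence
$$
\Phi_{t+1}=\big(I+\eta(I-S)\Sigma S\Sigma\big)\Phi J,\qquad\vartheta_t:=\lambda_{r_A}(Z_t)=\min_{p\ne0}\frac{p^\top S_tp}{p^\top\Sigma^{-1}p}.
$$
Take a minimizer $p$ with $p^\top\Sigma^{-1}p=1$. Then $\Sigma Sp=\vartheta_tp$ and $\|p\|^2\le\vartheta_t/s$.

Define $p'$ by $(I+\eta\Sigma S\Sigma(I-S))p'=p$, so that $\|p'\|\le2\|p\|$. We have $\Phi_{t+1}^\top p'=J\Phi^\top p$, which gives $p'^\top S_{t+1}p'\le\vartheta_t$. By the Cauchy–Schwarz inequality,
$$
(p'^\top\Sigma^{-1}p')^{1/2}\ge p^\top\Sigma^{-1}p'=1-\eta\vartheta_t\,p^\top(I-S)p'\ge1-2\eta\vartheta_t^2/s .
$$
Using $p'$ as a test vector for $\vartheta_{t+1}$, we obtain
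$$
\vartheta_{t+1}^{-2}\ge\vartheta_t^{-2}\max\{1-2\eta\vartheta_t^2/s,\,0\}^4\ge\vartheta_t^{-2}-\frac{32\eta}{\phi^2}.
$$

Moreover, $\vartheta_1\le\|S_1\|/\kappa\le4\bar\phi^2/\kappa$. For $1\le t\le\kappa^2\phi^2/(1024\eta\bar\phi^4)$, it follows that
$$
\vartheta_t^{-2}\ge\frac{\kappa^2}{32\bar\phi^4}\ge4\kappa^2,
$$
where the last step uses $r\le cm$. Weyl's inequality gives $\|Z_t-A\|\ge1/\kappa-\vartheta_t\ge1/(2\kappa)$. Finally, $\phi^2/\bar\phi^4\ge cm/r$. ∎

### D.10 Proof of Proposition 4.3

Let $\zeta_0=20\bar\phi^2$. Since $r^2\le cm$, we may assume $3\zeta_0r\le\frac14$. Let $\mathcal M(E)$ list the coordinates of
$$
E-\frac{\zeta_0}{r_A}\mathrm{Tr}(E)\,A
$$
in an orthonormal basis of $\mathbb S^m$. If $E$ has rank at most $3r$, the subtracted term has Frobenius norm at most $\zeta_0\sqrt{3r/r_A}\,\|E\|_F$. Thus $\mathcal M$ is $(r+r_A+1,\delta)$-RIP with $\delta=3\zeta_0\sqrt{3r/r_A}\le Cr^{3/2}/(m\sqrt{r_A})$.

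Using $\|A\|_F^2=r_A$, we compute $A+\mathcal E(E)=\alpha(E)A-\zeta(E)I$, where
$$
\alpha(E)=1-\frac{\zeta_0\mathrm{Tr}E}{r_A},\qquad\zeta(E)=\zeta_0\,\frac{\langle E,A\rangle-\zeta_0\mathrm{Tr}E}{r_A}.
$$
Suppose $E=A-X\Theta X^\top$ with $X\in\mathsf{St}(m,r)$, $\|\Theta\|\le2$ and $\|U^\top X\|\le2\bar\phi$. Then $|\mathrm{Tr}E|\le3r$ and $|\langle E,A\rangle/r_A-1|\le8\bar\phi^2\le\frac14$. Hence
$$
\alpha(E)\in[\tfrac12,\tfrac32],\qquad\zeta(E)\in[\tfrac12\zeta_0,\tfrac32\zeta_0]. \tag{23}
$$

We show by induction that, on $\mathcal F$, $\|\Phi_t\|\le2\bar\phi$ and $\|\Theta_{t-1}\|\le2$ for all $t\ge1$. By (23), $\|B_0\|\le2$, and $U^\top B_0$ is a multiple of $U^\top$. Then (1) gives $\|U^\top G_0\|\le8\|\Phi_0\|$, which proves the case $t=1$.

Assume the claim at time $t$. By (2), $\Theta_t=\alpha'\Phi_t^\top\Phi_t-\zeta'I$ with $\alpha',\zeta'$ in the ranges (23). Since $\alpha'\|\Phi_t\|^2\le6\bar\phi^2\le\zeta'$, we have $-I\preceq\Theta_t\preceq0$.

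Next, $B_t=\alpha A-\zeta I$ with $\alpha,\zeta$ in the same ranges. The matrix $X_t^\top B_tX_t$ commutes with $\Theta_t$, so $\Omega_t=0$. Equation (1) now gives
$$
\Phi_{t+1}=\big(I+\eta\alpha(I-S_t)(\alpha'S_t-\zeta'I)\big)\Phi_tJ_t .
$$
The first factor is symmetric with eigenvalues in $[0,1]$. Hence $\|\Phi_{t+1}\|\le\|\Phi_t\|$, which completes the induction.

In particular, $Z_t\preceq0$ for every $t\ge1$. Therefore $\langle Z_t,A\rangle\le0$ and $\|Z_t-A\|_F\ge\|A\|_F$. ∎
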